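# Sequential Minimal Optimization Is a Core Set Algorithm: Worst-Case Bounds for Support Vector Classification with Linear Penalties

Claude

*Autonomous unpublished manuscript*

We determine the worst-case size of core sets for support vector classification with linearly penalized errors. We show that sequential minimal optimization (SMO), the standard solver, attains this size up to a constant factor. Consider $N$ points of diameter $D$ with a common penalty $\chi$ and optimal value $\Psi^*$, and put $\zeta=D^2\Psi^*/2$ and $K=\Psi^*/\chi$. Started from zero with tolerance $\epsilon\in(0,1/2]$, SMO returns a $3\epsilon$-core set of $O(K+\zeta/\epsilon)$ points under both the first-order and the second-order selection rule.

The first-order rule takes $O((1+\zeta/\epsilon)^2+K\log(1/\epsilon))$ iterations, with no further dependence on $N$ or on the dimension. The second-order rule takes $O(N(\zeta/\epsilon+\log(1/\epsilon)))$ iterations. For small $\epsilon$, in high dimension, and with ties broken by index, we prove that the terms $(\zeta/\epsilon)^2$ and $N\zeta/\epsilon$ are attained. Rounding the step lengths reduces the count to $O(\zeta/\epsilon+K\log(1/\epsilon))$. All three methods converge linearly, at data-dependent rates, without nondegeneracy assumptions. We assume exact arithmetic and no shrinking heuristic.

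*Key words:* Support vector machines, hinge loss, sequential minimal optimization, core sets, iteration complexity, linear convergence.

*AMS Subject Classification:* 65K05, 68Q25, 90C20.

---

## 1. Introduction

The most widely used support vector classifier penalizes margin violations linearly. It is usually trained by sequential minimal optimization (SMO) [20], which changes two dual variables at a time. The pair is chosen either by the first-order rule of Keerthi et al. [15], known as the maximal violating pair, or by the second-order rule of Fan, Chen, and Lin [7], which is used in LIBSVM [3].

A separate line of work designs approximation algorithms around *core sets*: small subsets of the data whose optimal value is close to that of the whole set. For separable data, core sets of size $O(\zeta/\epsilon)$ exist, where $\zeta$ is the squared ratio of diameter to margin [10, 5, 9], and this order is optimal [9]. Kumar and Yıldırım [16] compute such sets for small $\epsilon$ by a first-order method that runs in time linear in the number of points and converges linearly. They also treat squared penalties, and they leave linear penalties as an open problem.

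The earlier arguments lose a large factor in that case. With linear penalties, the convex hulls of the two classes are replaced by reduced convex hulls [2]. A vertex of such a hull averages many input points, so a single Frank-Wolfe step may add all of them to the core set. Sampling gives weighted summaries of a different kind, which approximate the objective at every classifier [25, 1]. Fast methods for the separable case such as [13] use dense dual iterates.

The theory of SMO has a corresponding gap. The method terminates for each positive tolerance [14, 24]. It is asymptotically linearly convergent if the kernel matrix is positive definite and strict complementarity holds [4]. The polynomial iteration bounds of Hush and Scovel [12] and List and Simon [19] depend on the number of points and require a different, "rate certifying" choice of pair. Ramesh et al. [21] obtain dimension-independent rates with a rule that may change more than two variables.

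The difficulty with the standard rules is that a step can be cut short by a bound and make almost no progress. The same issue arises for the swap steps of the pairwise Frank-Wolfe method, which Lacoste-Julien and Jaggi [17] bound by a factorial in the number of vertices. We know of no published polynomial iteration bound for either standard rule.

In this paper, we address both questions together. We show that SMO, without modification, solves the problem left open in [16], and we bound its iteration count from above and below. We also analyze a variant with rounded steps. In terms of the parameters $\zeta$ and $K$ defined in Section 2, the results are as follows.

| Method | Core set size | Iterations | Worst-case lower bound on iterations |
|---|---|---|---|
| First-order rule | $O(K+\zeta/\epsilon)$ | $O((1+\zeta/\epsilon)^2+K\log\frac1\epsilon)$ | $\Omega((\zeta/\epsilon)^2)$ |
| Second-order rule | $O(K+\zeta/\epsilon)$ | $O(N\zeta/\epsilon+N\log\frac1\epsilon)$ | $\Omega(N\zeta/\epsilon)$ |
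| Rounded variant | $O(K+\zeta/\epsilon)$ | $O(\zeta/\epsilon+K\log\frac1\epsilon)$ | $\Omega(\zeta/\epsilon+K)$ |

The core set size is optimal in the worst case. The first two lower bounds use $\epsilon\le1/2000$ and smallest-index tie-breaking. In those instances, $K$ and the dimension are of order $\zeta/\epsilon$, and $N$ is at least of that order. Thus, for bounded $\zeta$ and $K$ and fixed $\epsilon$, the first-order rule runs in time linear in $N$, whereas the second-order rule can require quadratic time.

The upper bounds rest on two observations. A step that is cut short never increases the number of variables strictly between their bounds. Moreover, as long as the normal vector of the classifier moves little, a variable that has been increased cannot be decreased. Treating a run of short steps as a unit is related to the short step chains of Rinaldi and Zeffiro [22], who alter the algorithm by freezing the gradient. Here the grouping occurs only in the analysis. The rounded variant borrows the idea of dyadic step lengths from Garber and Meshi [8].

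Section 2 gives the formulations and the consequences of the stopping test. Section 3 states the algorithm and proves the iteration, core set, and linear convergence results. Section 4 contains the lower bounds, and Section 5 lists remaining questions.

**Notation:** Superscripts index points and iterates, and subscripts index components. The $j$th unit vector is $e^j$, and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $(\alpha)_+$ for $\max\{\alpha,0\}$.

## 2. Optimization Formulations

### 2.1. Linear Penalties

Let $x^1,\dots,x^N\in\mathbb R^n$ have labels $y_i\in\{-1,1\}$ and diameter $D>0$. Both labels occur, and points may be repeated. Let $X=[x^1,\dots,x^N]$ and $\chi>0$. The primal problem is

$$
(\mathbb P)\qquad \min_{w,\gamma}\ F(w,\gamma):=\tfrac12\|w\|^2+\chi\sum_{i=1}^N\bigl(1-y_i(w^Tx^i+\gamma)\bigr)_+ .
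$$

In signed variables, its dual is

$$
(\mathbb D)\qquad \max_u\ \Psi(u):=y^Tu-\tfrac12\|Xu\|^2\quad\text{s.t.}\quad \mathbf 1^Tu=0,\quad 0\le y_iu_i\le\chi\ \ (i=1,\dots,N).
$$

Each $u_i$ ranges over an interval of length $\chi$, and $y^Tu=\|u\|_1$ on the feasible set. The two problems have a common optimal value $\Psi^*>0$.

For $\mathcal X\subseteq\{1,\dots,N\}$, let $\Psi^*(\mathcal X)\le\Psi^*$ be the optimal value for the points in $\mathcal X$ with the same penalty. We call $\mathcal X$ an *$\epsilon$-core set* if $\Psi^*(\mathcal X)\ge(1-\epsilon)\Psi^*$. Define

$$
\zeta:=\frac{D^2\Psi^*}{2},\qquad K:=\frac{\Psi^*}{\chi}.
$$

Suppose that the convex hulls of the classes are at distance $\mu>0$. Then $\Psi^*\le2/\mu^2$, with equality for large $\chi$. In the latter case, these definitions agree with those of [16] up to constant factors in $\zeta$ and $\epsilon$. The parameter $K$ is at least the total hinge loss of an optimal classifier, and at most the number of nonzero components of any optimal dual solution.

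### 2.2. Approximate Optimality

For a feasible $u$, put $w=Xu$. The *score* of point $i$ is

$$
s_i:=\frac{\partial\Psi}{\partial u_i}=y_i-w^Tx^i .
$$

Let $\mathcal I_\uparrow$ contain the indices $i$ for which $u_i$ is below the upper end of its interval. Let $\mathcal I_\downarrow$ contain those for which it is above the lower end. Both sets are nonempty because $\mathbf 1^Tu=0$. A variable in both sets is *free*. The *violation* and the *gap* are

$$
\Delta:=\Bigl(\max_{i\in\mathcal I_\uparrow}s_i-\min_{j\in\mathcal I_\downarrow}s_j\Bigr)_+,\qquad \Gamma:=\Psi^*-\Psi(u).
$$

The usual stopping test is $\Delta\le\epsilon$. The next lemma shows that it guarantees relative accuracy, whatever the value of $N$.

**Lemma 2.1** *Let $u$ be feasible with $\Psi(u)\ge0$, and let $u^*$ be any optimal solution of $(\mathbb D)$.*

*(a) $\|u\|_1\le4\Psi^*$ and $\|u^*\|_1\le2\Psi^*$.*

*(b) $\Gamma\le\frac12\Delta\|u-u^*\|_1\le3\Delta\Psi^*$.*

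*(c) Suppose that $\Delta\le\epsilon\le1/2$. Let $\gamma$ be the midpoint of $\max_{\mathcal I_\uparrow}s_i$ and $\min_{\mathcal I_\downarrow}s_j$, and let $\theta=1/(1-\epsilon/2)$. Then $F(\theta w,\theta\gamma)\le(1+7\epsilon)\Psi^*$.*

*Proof.* Since $\Psi(u)\ge0$, we have $\frac12\|w\|^2\le\|u\|_1$. The point $u/2$ is feasible, so

$$
\Psi^*\ge\tfrac12\|u\|_1-\tfrac18\|w\|^2\ge\tfrac14\|u\|_1 .
$$

The function $\lambda\mapsto\Psi(\lambda u^*)$ on $[0,1]$ is largest at $1$. Hence $\|Xu^*\|^2\le\|u^*\|_1$ and $\Psi^*\ge\frac12\|u^*\|_1$. This proves (a).

Concavity gives $\Gamma\le s^T(u^*-u)$. The positive components of $u^*-u$ have indices in $\mathcal I_\uparrow$, and the negative ones have indices in $\mathcal I_\downarrow$. Each group has absolute sum $\frac12\|u-u^*\|_1$. Together with (a), this proves (b).

For (c), let $m_i=y_i(w^Tx^i+\gamma)=1-y_i(s_i-\gamma)$. By the choice of $\gamma$,

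$$
|u_i|<\chi\ \Rightarrow\ m_i\ge1-\epsilon/2,\qquad\quad u_i\ne0\ \Rightarrow\ m_i\le1+\epsilon/2 .
$$

Consequently $\chi(1-\theta m_i)_+\le\theta|u_i|(1+\epsilon/2-m_i)$ for every $i$. Indeed, the right side is nonnegative, and the left side vanishes unless $|u_i|=\chi$. We sum over $i$ and use $\sum_i|u_i|m_i=\|w\|^2$ and $\theta(1+\epsilon/2)=2\theta-1$ to obtain

$$
F(\theta w,\theta\gamma)-\Psi(u)\le2(\theta-1)\|u\|_1+\tfrac12(\theta-1)^2\|w\|^2\le(\theta^2-1)\|u\|_1 .
$$

Finally, $\theta^2-1\le14\epsilon/9$ for $\epsilon\le1/2$, and (a) applies. $\square$

## 3. The Algorithm

### 3.1. Selection Rules and Step Lengths

Algorithm 1 describes the three methods. The rounded variant uses the first-order rule. A positive number divided by zero is read as $+\infty$. In this section, ties may be broken arbitrarily.

---

**Algorithm 1** Sequential minimal optimization.

**Require:** Labeled points, $\chi>0$, and $\epsilon\in(0,1/2]$.

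1. Set $u\leftarrow0$, $s\leftarrow y$, and $\omega\leftarrow\chi$.
2. If $\Delta\le\epsilon$, **output** $u$ and $\mathcal X=\{i:u_i\ne0\}$, and stop.
3. Choose $i\in\mathcal I_\uparrow$ with the largest score.
4. *First-order rule:* choose $j\in\mathcal I_\downarrow$ with the smallest score.
   *Second-order rule:* among $j\in\mathcal I_\downarrow$ with $s_j<s_i$, maximize $(s_i-s_j)/\|x^i-x^j\|$.
5. Set $b\leftarrow s_i-s_j$ and $d\leftarrow\|x^i-x^j\|$. Let $r$ be the largest number such that $u+r(e^i-e^j)$ is feasible.
6. Set $\lambda\leftarrow\min\{b/d^2,r\}$.
7. *Rounded variant only:* halve $\omega$ as long as $\omega>b/d^2$, and then set $\lambda\leftarrow\omega\lfloor\lambda/\omega\rfloor$.
8. Set $u\leftarrow u+\lambda(e^i-e^j)$, update $s$, and go to Step 2.

---

We attach the index $k=0,1,\dots$ to the quantities of iteration $k$, which starts from $u^k$. Both rules ensure that

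$$
b_k>0,\qquad b_kD\ge\Delta_kd_k, \tag{1}
$$

and the first-order rule has $b_k=\Delta_k$. Since $\lambda_k\le b_k/d_k^2$, the *gain* of the iteration satisfies

$$
\Gamma_k-\Gamma_{k+1}=\lambda_kb_k-\tfrac12\lambda_k^2d_k^2\ge\tfrac12\lambda_kb_k . \tag{2}
$$

In particular, $\Psi(u^k)\ge0$, and Lemma 2.1 applies to every iterate.

For the two unrounded methods, we call an iteration *interior* if $\lambda_k<r_k$ and *clipped* if $\lambda_k=r_k$.

### 3.2. Analysis of the Algorithm

The first three lemmas concern the unrounded methods.

**Lemma 3.1** *An interior iteration increases the number of free variables by at most two. A clipped iteration does not increase it.*

*Proof.* Only two variables change. After a clipped iteration, at most one of them is free, so the count could grow only if neither was free before. In that case $r_k=\chi$, and both variables cross their whole intervals. Neither is free afterwards. $\square$

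**Lemma 3.2** *Consider a finite or infinite block of consecutive iterations with $\Delta_k\ge\tau>0$ and total gain at most $G$. The block contains at most $2D^2G/\tau^2$ interior iterations. It can be split into at most $1+2D^2G/\tau^2$ runs of consecutive iterations, called epochs, such that*

$$
s^k_{i_l}>s^k_{j_l}\qquad\text{whenever iterations $k$ and $l$ lie in the same epoch.} \tag{3}
$$

*Proof.* By (1), an interior iteration gains $b_k^2/(2d_k^2)\ge\tau^2/(2D^2)$. This proves the first claim.

By (1) and (2),

$$
\|w^{k+1}-w^k\|=\lambda_kd_k\le\frac{2D}{\tau}(\Gamma_k-\Gamma_{k+1}).
$$

Thus $w$ travels a total distance of at most $2DG/\tau$ during the block. End an epoch as soon as the distance traveled during it reaches $\tau/D$. This gives the stated number of epochs.

If $k$ and $l$ lie in one epoch, then $\|w^k-w^l\|<\tau/D$. We have

$$
s^k_{i_l}-s^k_{j_l}\ge b_l-d_l\|w^k-w^l\|,
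$$

and the right side is positive by (1). $\square$

The next lemma is the key to counting clipped iterations.

**Lemma 3.3** *Within an epoch, no variable is decreased after it has been increased. Under the first-order rule, every variable is monotone within an epoch.*

*Proof.* Fix an iteration $k$ of the epoch, and let $\mathcal H=\{i:s_i^k>s^k_{i_k}\}$. By Step 3, every variable in $\mathcal H$ is at its upper end in $u^k$.

Suppose that some iteration $l\ge k$ of the epoch has $j_l\in\mathcal H\cup\{i_k\}$, and take the first one. By (3), $s^k_{i_l}>s^k_{j_l}\ge s^k_{i_k}$, so $i_l\in\mathcal H$. No variable in $\mathcal H$ was decreased in iterations $k,\dots,l-1$. Therefore $u^l_{i_l}$ is still at its upper end, which contradicts Step 3. Hence the variable $i_k$ is not decreased later in the epoch.

The first-order rule is symmetric in $i$ and $j$. The same argument with reversed inequalities shows that the variable $j_k$ is not increased later in the epoch. $\square$

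We now divide a run of any of the three methods into phases. Put

$$
\tau_k:=\max\Bigl\{\epsilon,\frac{\Gamma_k}{3\Psi^*}\Bigr\},\qquad\epsilon_t:=2^t\epsilon,\qquad L:=\log_2(1/\epsilon).
$$

The sequence $\tau_k$ is nonincreasing and bounded by $1/2$. By Lemma 2.1(b) and the stopping test, $\Delta_k\ge\tau_k$ in every iteration that is carried out.

*Phase* $t\ge0$ consists of the iterations with $\epsilon_t\le\tau_k<2\epsilon_t$. There are at most $L$ phases, and they occur in decreasing order of $t$. The total gain of phase $t$ is at most its initial gap, and hence at most $6\epsilon_t\Psi^*$. Lemmas 3.1 and 3.2 give the following bounds for phase $t$ of an unrounded method:

$$
\text{interior iterations}\le\frac{24\zeta}{\epsilon_t},\qquad
\text{epochs}\le1+\frac{24\zeta}{\epsilon_t},\qquad
\text{free variables}\le\frac{96\zeta}{\epsilon_t}. \tag{4}
$$

The last bound holds up to the end of the phase. It follows by summing the first bound over all phases $t'\ge t$. Under the first-order rule, rounded or not, (2) also gives

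$$
\sum_{k\text{ in phase }t}\lambda_k\le12\Psi^*. \tag{5}
$$

**Theorem 3.1** *Let $\epsilon\in(0,1/2]$. The number of iterations of Algorithm 1 is at most*

*(a) $3072(\zeta/\epsilon)^2+240\zeta/\epsilon+24KL$ for the unrounded first-order rule;*

*(b) $48(2N+1)\zeta/\epsilon+2NL$ for either unrounded rule;*

*(c) $96\zeta/\epsilon+12KL$ for the rounded variant.*

*Proof.* Charge each clipped iteration to a variable that it moves to an end of its interval. By Lemma 3.3, a variable is charged at most once at each end during an epoch. An epoch therefore contains at most $2N$ clipped iterations. Summing (4) over the phases proves (b).

Under the first-order rule, a variable is charged at most once per epoch. If a charged variable was not free at the start of the epoch, it crosses its whole interval during that epoch. Each iteration moves two variables, so (5) allows at most $24\Psi^*/\chi=24K$ such crossings in a phase. By (4), the length of phase $t$ is at most

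$$
\frac{24\zeta}{\epsilon_t}+\Bigl(1+\frac{24\zeta}{\epsilon_t}\Bigr)\frac{96\zeta}{\epsilon_t}+24K .
$$

Summing over $t$ proves (a).

In the rounded variant, $\chi$ and all components of $u$ are always integer multiples of $\omega$. Let $\omega_k$ be the value of $\omega$ after Step 7. Then $r_k\ge\omega_k$ and $b_k/d_k^2\ge\omega_k$, so $\lambda_k\ge\omega_k$. If $\omega$ was last halved in iteration $l\le k$, then $2\omega_k>\Delta_l/D^2\ge\tau_k/D^2$. Hence

$$
\lambda_k\ge\omega_k\ge\min\Bigl\{\chi,\frac{\tau_k}{2D^2}\Bigr\}. \tag{6}
$$

By (5), phase $t$ has at most $12K+48\zeta/\epsilon_t$ iterations, which proves (c). $\square$

An iteration needs $O(N)$ inner products between input points and $O(N)$ other operations. In addition, the rounded variant halves $\omega$ at most $(\log_2(2\chi D^2/\epsilon))_+$ times in the entire run. For bounded $\zeta$ and $K$ and fixed $\epsilon$, the unmodified first-order method therefore takes $O(Nn)$ arithmetic operations.

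We turn to the core set result.

**Theorem 3.2** *Let $\epsilon\in(0,1/2]$. For each of the three methods, every iterate has at most*

$$
4K+96\,\zeta/\epsilon
$$

*nonzero components. The output $\mathcal X$ is a $3\epsilon$-core set. The classifier of Lemma 2.1(c) has objective value at most $(1+7\epsilon)\Psi^*$ on the full data set.*

*Proof.* By Lemma 2.1(a), at most $4K$ components satisfy $|u_i|=\chi$. All other nonzero components are free. For the unrounded methods, (4) bounds their number by $96\zeta/\epsilon$.

For the rounded variant, every nonzero component has absolute value at least $\omega$. By (6) and Lemma 2.1(a), there are at most $4K+16\zeta/\epsilon$ of them.

The final iterate is feasible for the dual problem on $\mathcal X$. Thus $\Psi^*(\mathcal X)\ge\Psi(u)\ge(1-3\epsilon)\Psi^*$ by Lemma 2.1(b). The last assertion is Lemma 2.1(c). $\square$

### 3.3. Linear Convergence

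We combine the epoch argument with an error bound of the kind used in [26]. Neither uniqueness of the dual solution nor strict complementarity is needed.

**Theorem 3.3** *For every instance, there are constants $\rho$ and $\vartheta$, independent of $\epsilon\in(0,1/2]$, such that each of the three methods stops within $\rho+\vartheta\log_2(1/\epsilon)$ iterations. In particular, the gap is bounded by a geometrically decreasing sequence.*

*Proof.* Fix an optimal $u^*$, with normal vector $w^*$ and scores $s^*$. For feasible $u$,

$$
\Gamma=\alpha+\tfrac12\|w-w^*\|^2,\qquad\alpha:=(s^*)^T(u^*-u)\ge0 .
$$

The optimal set thus consists of the feasible points that satisfy the linear equations $\alpha=0$ and $Xu=w^*$. Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Hence the $\ell_1$-distance from $u$ to the optimal set is at most a constant times $\Gamma+\sqrt{2\Gamma}$.

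For the iterates we have $\Gamma\le\Psi^*$, so this distance is at most a constant times $\sqrt\Gamma$. Lemma 2.1(b) now gives $\Gamma_k\le\sigma\Delta_k^2$, where $\sigma>0$ depends only on the instance.

Define the phases using $\tau_k=\max\{\epsilon,\sqrt{\Gamma_k/\sigma}\}$ instead. Again $\tau_k$ is nonincreasing and $\Delta_k\ge\tau_k$. With $\bar\tau=\max\{1,\sqrt{\Psi^*/\sigma}\}$, there are at most $1+\log_2(\bar\tau/\epsilon)$ phases, and phase $t$ gains at most $4\sigma\epsilon_t^2$.

By Lemmas 3.2 and 3.3, a phase of an unrounded method has at most

$$
8\sigma D^2+2N(1+8\sigma D^2)
$$

iterations. In the rounded variant, the step lengths of phase $t$ sum to at most $8\sigma\epsilon_t$, and (6) remains valid. The phase therefore has at most $8\sigma\bar\tau/\chi+16\sigma D^2$ iterations. This proves the first assertion.

The second assertion follows because the steps do not depend on $\epsilon$, and $\Gamma\le3\epsilon\Psi^*$ at termination. $\square$

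### 3.4. Nonlinear Kernels

Algorithm 1 uses the data only through inner products. Given a positive semidefinite kernel, the $N$ feature vectors span a space of dimension at most $N$, even if the feature space has infinite dimension. All results of this section therefore hold for such kernels, with $D$ measured in feature space. Each iteration takes $O(N)$ kernel evaluations.

## 4. Lower Bounds

### 4.1. The Size of a Core Set

The term $K$ is necessary on every instance. The term $\zeta/\epsilon$ is necessary for every penalty, as the simplex example familiar from the separable case [9] shows.

**Theorem 4.1** *Let $\epsilon\in(0,1/2]$. Every $\epsilon$-core set of every instance has at least $K/2$ points. For all $\chi>0$ and $\mu\in(0,1]$, there is an instance with $2\le D^2\le3$ and $\mu^{-2}\le\zeta\le3\mu^{-2}$ in which every $\epsilon$-core set has at least $\zeta/(3\epsilon)$ points.*

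*Proof.* The first claim follows from $\Psi^*(\mathcal X)\le\chi|\mathcal X|$.

For the second, take an even $N\ge4/(\mu^2\min\{\epsilon,\chi\})$ and balanced labels. Put $x^i=e^i+\frac12\mu y_ie^{N+1}$, so that $D^2=2+\mu^2$. If a feasible $u$ has at most $m$ nonzero components, then

$$
\Psi(u)=\|u\|_1-\frac{\mu^2}{8}\|u\|_1^2-\frac12\|u\|^2
\le\|u\|_1-\frac{\mu^2+4/m}{8}\|u\|_1^2\le\frac{2}{\mu^2+4/m}.
$$

For $m=N$, equality is attained at $u_i=4y_i/(N\mu^2+4)$, which is feasible. This determines $\Psi^*$ and gives the bounds on $\zeta$.

A core set of size $m$ must satisfy

$$
\mu^2+\frac4m\le\frac{\mu^2+4/N}{1-\epsilon}\le\mu^2(1+4\epsilon).
$$

Hence $m\ge1/(\epsilon\mu^2)\ge\zeta/(3\epsilon)$. $\square$

On these instances, any dual feasible method that starts from zero and changes two variables per iteration needs $\Omega(K+\zeta/\epsilon)$ iterations to reach relative gap $\epsilon$. The rounded variant is optimal in this class, apart from the factor $L$ multiplying $K$.

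The term $K$ reflects the requirement that a core set keep the original penalty. It disappears if one only asks for a sparse classifier. The following proof combines the stochastic subgradient method of [23] with sampling from the worst violators, as in [6].

**Proposition 4.1** *For every instance and every $\epsilon\in(0,1/2]$, there is a classifier with objective value at most $(1+4\epsilon)\Psi^*$ whose normal vector is a linear combination of at most $128\zeta/\epsilon$ input points.*

*Proof.* Let $\mathcal U$ be the set of dual feasible $u$ with $y^Tu\le4\Psi^*$, and put

$$
\Theta(w)=\tfrac12\|w\|^2+\max_{u\in\mathcal U}(y^Tu-w^TXu).
$$

This function is $1$-strongly convex. Its minimum is $\Psi^*$ by the minimax theorem, since $u^*\in\mathcal U$.

Start from $w^1=0$. Given $w^k$, take a maximizing $u$. Draw a positive point $i$ and a negative point $j$ with probabilities proportional to $|u_i|$ and $|u_j|$. Put $z^k=\frac12\|u\|_1(x^i-x^j)$, with $z^k=0$ if $u=0$, and let

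$$
w^{k+1}=w^k-\tfrac2{k+1}(w^k-z^k).
$$

Both $z^k$ and $w^k$ have norm at most $2D\Psi^*$. Thus $w^k-z^k$ is an unbiased subgradient of norm at most $B=4D\Psi^*$.

Under these conditions, [18] shows that the average $w$ of $w^1,\dots,w^T$, with weights proportional to $1,\dots,T$, has expected error at most $2B^2/(T+1)$. Take $T=\lceil64\zeta/\epsilon\rceil$. Some outcome then has $\Theta(w)\le(1+\epsilon)\Psi^*$, and it involves at most $2(T-1)$ points.

By linear programming duality, there are $\gamma$ and $\eta\ge0$ with

$$
\Theta(w)=\tfrac12\|w\|^2+4\eta\Psi^*+\chi\sum_i\bigl(1-\eta-y_i(w^Tx^i+\gamma)\bigr)_+ .
$$

The last term is at least $(1-\eta)\|u^*\|_1-w^TXu^*$. Using $\|u^*\|_1\le2\Psi^*$, we obtain $\Theta(w)\ge(1+2\eta)\Psi^*$, so $\eta\le\epsilon/2$. The classifier $(w,\gamma)/(1-\eta)$ has value at most $\Theta(w)/(1-\eta)^2\le(1+4\epsilon)\Psi^*$. $\square$

### 4.2. The First-Order Rule

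In the rest of this section, ties are broken by the smallest index. Fix $\epsilon\in(0,1/2000]$ and an even integer $M\ge2$, and set $\chi=2\epsilon$.

The *load* of a point is $\beta_i=|u_i|/\chi$. The point is *empty* if its load is $0$ and *full* if its load is $1$. Its *value* is $v_i=-w^Tx^i/\chi$, so that $s_i=y_i+\chi v_i$. An iteration on two points with the same label transfers load $(v_i-v_j)/d^2$, unless it is clipped. The transfer goes from $j$ to $i$ in the positive class, and from $i$ to $j$ in the negative class.

In both constructions below, one class has $2M+1$ points, so $\Psi^*\le2(2M+1)\chi$. Each of the first $2M+1$ iterations has $\lambda=\chi$ and $b\ge1.8$. Together with (2), these facts give

$$
M\le K\le5M,\qquad \zeta/\epsilon=D^2K,\qquad\epsilon\Psi^*\le\tfrac52M\chi^2. \tag{7}
$$

In both cases $40\le D\le150$, so $\zeta/\epsilon$ is of order $M$.

**Theorem 4.2** *There is an instance with $8M+3$ points that satisfies (7) and on which the unrounded first-order rule takes more than $M^2/8$ iterations. Moreover, $\Psi(u^k)<(1-\epsilon)\Psi^*$ for all $k\le M^2/8$.*

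The run consists of $M$ rounds. Each round creates one tiny load. It then forces all tiny loads created so far to move, one at a time, between two clusters.

*Proof.* Put $\delta=1/(1000M)$ and $\sigma_k=(-1)^k$. Define $\alpha>0$ by $20/(\alpha^2+2)=1-\delta$. Equivalently, $\alpha^2(1-\delta)=18+2\delta$.

Let $e,e'$ and $g_k,g_k',h_k,l_k,o_k^+,o_k^-$, for $k=1,\dots,M$, be orthonormal vectors. The positive points are

$$
\begin{aligned}
A_k&=g_k+g_k', & C^\pm&=\pm20e+e', & E_k&=\alpha h_k,\\
B_k&=l_k+o_k^++o_k^-, & S_k^\pm&=C^\pm+o_k^\pm, & P_k&=\sigma_ke+4g_k-h_k/\alpha .
\end{aligned}
$$

They are numbered in the order

$$
A_1,B_1,\dots,A_M,B_M,\ \ S_1^+,\dots,S_M^+,S_1^-,\dots,S_M^-,\ \ C^+,C^-,\ \ E_1,\dots,E_M,\ \ P_1,\dots,P_M .
$$

The negative points, in order, are $-18g_1',-17l_1,\dots,-18g_M',-17l_M,0$. We have $D^2=1602$.

*Initial iterations.* The first $2M$ iterations fill $A_1,B_1,\dots,A_M,B_M$ together with the first $2M$ negative points. To see this, note that the next point of each list has value $0$. All other empty negative points have value $0$, and no empty positive point has positive value. The full points are not selected, since their scores differ from their labels by at most $342\chi$. Each step has length $\chi$, because $b=2$ and $2/D^2>\chi$.

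Every $S_k^\pm$ now has value $-1$. The next iteration therefore fills $C^+$ and the last negative point.

From now on, the negative points are full. They lie outside $\mathcal I_\downarrow$, and their scores are at most $-1+342\chi<0$. In every iteration below, a positive point of $\mathcal I_\uparrow$ has score at least $1$. Hence no negative point is selected. The algorithm transfers load from the nonempty positive point of smallest value, the *source*, to the nonfull positive point of largest value, the *target*.

Write $\xi=e^Tw/\chi$ and $\eta=(e')^Tw/\chi$. Direct calculation gives

$$
\begin{aligned}
v(A_j)&=-18-2\beta(A_j)-4\beta(P_j),\\
v(B_j)&=-17-3\beta(B_j)-\beta(S_j^+)-\beta(S_j^-),\\
v(C^\pm)&=\mp20\xi-\eta,\\
v(S_j^\pm)&=v(C^\pm)-\beta(B_j)-\beta(S_j^\pm),\\
v(E_j)&=-\alpha^2\beta(E_j)+\beta(P_j),\\
v(P_j)&=-\sigma_j\xi-4\beta(A_j)+\beta(E_j)-(16+\alpha^{-2})\beta(P_j).
\end{aligned} \tag{8}
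$$

At present $\xi=20$ and $\eta=1$. The next iteration transfers load $1/2$ from $C^+$ to $C^-$, which makes $\xi=0$.

*The invariant.* We claim that round $k=1,\dots,M$ starts in the following state, where $\sigma=\sigma_k$.

- For $j<k$, the points $A_j$ and $B_j$ are empty, $P_j$ is full, $\beta(E_j)=1-\delta$, and $\beta(S_j^\sigma)=\delta$.
- For $j\ge k$, the points $A_j$ and $B_j$ are full, and $E_j$ and $P_j$ are empty.
- All other $S$-points are empty, $\beta(C^+)+\beta(C^-)=1$, and $\xi=0$.

We have just verified this for $k=1$. In such a state, $\eta=1+(k-1)\delta$. The equation $\xi=0$ gives $|\beta(C^+)-\beta(C^-)|\le1/20+M\delta$, so both of these loads lie in $(0.4,0.6)$.

We follow round $k$ using (8). Throughout the round, every nonempty $E_j$ or $P_j$ has value above $-19$, and every $P_j$ with $j>k$ has value at most $-3$.

(i) The target is $E_k$, with value $0$. The source is $A_k$, with value $-20$. The load transferred is $20/(\alpha^2+2)=1-\delta$, which leaves $\delta$ on $A_k$.

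(ii) The target is now $P_k$, with value $1-5\delta$. The source is $B_k$, with value $-20$. Since

$$
21-5\delta>20+\alpha^{-2}=\|P_k-B_k\|^2,
$$

a full unit is transferred. Afterwards, $\xi=\sigma$.

(iii) The next $k$ iterations each transfer load $\delta$. Each reduces $\sigma\xi$ by at most $40\delta$, so $\sigma\xi\ge0.96$ and $1\le\eta\le1.001$ throughout. Thus

$$
v(C^\sigma)\le-20.2,\qquad v(C^{-\sigma})>18 .
$$

The empty points among $S_1^{-\sigma},\dots,S_k^{-\sigma}$ tie with $C^{-\sigma}$ and precede it in the numbering. Those that have already received load have smaller value. These $k$ points are therefore the successive targets.

The first source is $A_k$, whose value $-22-2\delta$ is below that of every other nonempty point. The remaining sources are the points $S_j^\sigma$ with $j<k$, whose value is $v(C^\sigma)-\delta$. Each value difference exceeds $38$, and $38/D^2>\delta$. Hence each iteration empties its source, as claimed.

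(iv) The target is now $C^{-\sigma}$, and the source is $C^\sigma$. The step transfers load $|\xi|/40\le1/40$. It is interior and restores $\xi=0$. This establishes the invariant for $k+1$.

*Counting.* Round $k$ has $k+3$ iterations, all with $\Delta\ge20\chi>\epsilon$. The first $M/2$ rounds thus contain more than $M^2/8$ iterations. By (2), step (i) gains at least $9\chi^2$ in each of the remaining $M/2$ rounds. The gap after round $M/2$ is therefore at least $\frac92M\chi^2$, which exceeds $\epsilon\Psi^*$ by (7). $\square$

### 4.3. The Second-Order Rule

The second-order rule favors nearby points, because it disregards clipping when it estimates the gain. We use this to make one unit of load travel back and forth along a finely subdivided arc.

**Theorem 4.3** *For every $N\ge7M+2$, there is an instance with $N$ points that satisfies (7) and on which the second-order rule takes more than $NM/16$ iterations. Moreover, $\Psi(u^k)<(1-\epsilon)\Psi^*$ for all $k\le NM/16$.*

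*Proof.* Put $m=N-6M-2$, so that $m\ge N/8$. Let $\mathcal T$ consist of $m+1$ equally spaced numbers from $-0.01$ to $0.01$. The function

$$
\Phi(t)=10+t+12t^2+t^4
$$

is strictly increasing on this interval. Put $\phi=\Phi(-0.01)\in(9.99,10)$.

Let $e,e',f,f',l_1,\dots,l_M$ be orthonormal. The points form three groups.

| Group | Positive points | Negative points |
|---|---|---|
| 1 | $M$ copies of $0$ | $l_1,\dots,l_M$, and $M$ copies each of $2e$ and $-2e$ |
| 2 | $100f-(\phi-1)l_k$, $k=1,\dots,M$ | $M$ copies of $100f$ |
| 3 | $100f'-e+9e'$ | $a(t)=100f'+te+(10+t^2)e'$, $t\in\mathcal T$ |

The points $l_k$ are numbered first. Points in different groups are at distance at least $100$. In every state reached below, all values have absolute value at most $90$, so $|s_i-y_i|<0.1$.

*Initial iterations.* While an empty positive point remains, Step 3 selects one. Its score exceeds that of any negative point by an amount in $[1.8,2.2]$, and that of any positive point by at most $0.2$. A candidate in another group thus has ratio at most $0.022$ in Step 4. Within its own group, the ratios are as follows.

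- In group 1, an empty $l_k$ has ratio at least $1.8$. The points $\pm2e$ have ratio at most $1.1$, and the other copies of $0$ are not eligible.
- In group 2, an empty copy of $100f$ has ratio at least $0.2$. A positive point has ratio at most $0.2/12$.
- In group 3, every arc point has ratio at least $0.9$.

The selected pair always has $b/d^2\ge1.8/81>\chi$, so both points become full. After $2M+1$ iterations, the full points are all positive points, all $l_k$, all copies of $100f$, and one arc point. The rest are empty.

From then on, the positive points lie outside $\mathcal I_\uparrow$, and their scores are too large for Step 4. The source is the nonempty negative point of largest value. The target is the nonfull negative point that maximizes the drop in value per unit distance.

*The invariant.* We show that all loads remain $0$ or $1$, that exactly one arc point $a(t)$ is full, and that

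$$
-\frac w\chi=(\sigma+t)e+(1+t^2)e'+\sum_{k=1}^M\bigl(\phi-1+\beta(l_k)\bigr)l_k
$$

for some $\sigma\in\{-1,1\}$. This holds initially with $\sigma=1$.

In such a state, the full arc point has value $\Phi(\sigma t)$, and a full $l_k$ has value $\phi$. The points $\pm2e$ have values $\pm2(\sigma+t)$, and $100f$ has value $0$. Assume that some $l_k$ is still full. We treat $\sigma=1$. The other case follows by reflecting $e$ and $t$.

Suppose first that $t>-0.01$. Then $a(t)$ is the source. With $z=t+t'$,

$$
v(a(t))-v(a(t'))=(t-t')\bigl(1+t+z(1+t^2)\bigr),\qquad\|a(t)-a(t')\|=|t-t'|\sqrt{1+z^2}.
$$

The eligible arc points are those with $t'<t$. Their drop in value per unit distance is

$$
\frac{1+t+z(1+t^2)}{\sqrt{1+z^2}}>0.9 .
$$

The derivative of this ratio in $z$ has the sign of $1+t^2-z(1+t)$, which is positive. Points in other groups have ratio below $0.13$. Hence the target is the adjacent arc point on the left. Its distance is below $0.021$, so the whole unit is transferred. Call this an *arc step*.

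Suppose next that $t=-0.01$. The full arc point ties with the full points $l_k$, and one of the latter is the source. An empty copy of $-2e$ has ratio $(\phi+1.98)/\sqrt5>5$. This exceeds the ratio $(\phi-1.98)/\sqrt5$ of $2e$, the ratio $1/\sqrt2$ of an empty $l_j$, and the ratios in other groups. Since $(\phi+1.98)/5>1$, the whole unit is transferred, and $\sigma$ changes sign. Call this a *reversal*. By (2), it gains more than $5\chi^2$.

*Counting.* There are $M$ reversals, one for each $l_k$, with exactly $m$ arc steps between consecutive reversals. Until the last reversal, there is always a full $l_k$ and an empty copy of each of $\pm2e$. Thus $\Delta>7\chi>\epsilon$, and the algorithm does not stop.

More than $mM/2\ge NM/16$ iterations precede reversal number $M/2+1$. The gap at that time exceeds $\frac52M\chi^2$, and (7) completes the proof. $\square$

## 5. Concluding Remarks

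For $\zeta\ge1$, the worst-case size of an $\epsilon$-core set under linear penalties is of order $K+\zeta/\epsilon$, and SMO started from zero finds one of that size. With the first-order rule and bounded $\zeta$ and $K$, SMO also has the other two properties that Kumar and Yıldırım [16] established for their method on separable data: running time linear in the number of points, and linear convergence. Its worst-case dependence on $\zeta/\epsilon$ is quadratic, and rounding the steps makes it linear.

Several questions remain. We have not determined whether the logarithmic terms in Theorem 3.1 are necessary. Lemma 3.1 and the rounded variant use a common penalty, so point-dependent penalties need another argument. Shrinking and floating-point arithmetic are outside our analysis. Finally, Theorems 4.2 and 4.3 concern specially constructed data and do not predict which rule is faster on typical inputs.

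## References

[1] M. Alishahi and J. M. Phillips. No dimensional sampling coresets for classification. arXiv:2402.05280, 2024.

[2] K. P. Bennett and E. J. Bredensteiner. Duality and geometry in SVM classifiers. In *Proceedings of ICML*, pages 57–64, 2000.

[3] C.-C. Chang and C.-J. Lin. LIBSVM: A library for support vector machines. *ACM Transactions on Intelligent Systems and Technology*, 2(3), Article 27, 2011.

[4] P.-H. Chen, R.-E. Fan, and C.-J. Lin. A study on SMO-type decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 17(4):893–908, 2006.

[5] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), Article 63, 2010.

[6] A. Cotter, S. Shalev-Shwartz, and N. Srebro. The kernelized stochastic batch perceptron. In *Proceedings of ICML*, 2012.

[7] R.-E. Fan, P.-H. Chen, and C.-J. Lin. Working set selection using second order information for training support vector machines. *Journal of Machine Learning Research*, 6:1889–1918, 2005.

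[8] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *Advances in Neural Information Processing Systems 29*, 2016.

[9] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *Proceedings of the 25th Annual Symposium on Computational Geometry*, pages 33–42, 2009.

[10] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *Proceedings of IJCAI*, pages 836–841, 2007.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[12] D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

[13] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

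[14] S. S. Keerthi and E. G. Gilbert. Convergence of a generalized SMO algorithm for SVM classifier design. *Machine Learning*, 46:351–360, 2002.

[15] S. S. Keerthi, S. K. Shevade, C. Bhattacharyya, and K. R. K. Murthy. Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Computation*, 13(3):637–649, 2001.

[16] P. Kumar and E. A. Yıldırım. A linearly convergent linear-time first-order algorithm for support vector classification with a core set result. *INFORMS Journal on Computing*, 23(3):377–391, 2011.

[17] S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In *Advances in Neural Information Processing Systems 28*, 2015.

[18] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[19] N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007.

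[20] J. Platt. Fast training of support vector machines using sequential minimal optimization. In *Advances in Kernel Methods: Support Vector Learning*, pages 185–208. MIT Press, 1999.

[21] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

[22] F. Rinaldi and D. Zeffiro. Avoiding bad steps in Frank-Wolfe variants. *Computational Optimization and Applications*, 84:225–264, 2023.

[23] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter. Pegasos: Primal estimated sub-gradient solver for SVM. *Mathematical Programming*, 127:3–30, 2011.

[24] N. Takahashi and T. Nishi. Rigorous proof of termination of SMO algorithm for support vector machines. *IEEE Transactions on Neural Networks*, 16(3):774–776, 2005.

[25] M. Tukan, C. Baykal, D. Feldman, and D. Rus. On coresets for support vector machines. arXiv:2002.06469, 2020.

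[26] P.-W. Wang and C.-J. Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.
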